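\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bbar}{\overline{B}}
\newcommand{\MS}{\pi_{\mathrm{MS}}}
\newcommand{\TTS}{\pi_{\mathrm{TTS}}}

\title{The Exact Rate of Open-Ended Learning\\ in Insatiable Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Zhu and Van Roy call a bandit open-ended if the bit-equivalent of an agent's reward can grow linearly. In one Gaussian environment, they show that the optimal growth is $\Theta(T)$ and that Thompson sampling with a tuned truncation schedule attains this order. We characterize the optimal leading constant, both in their environment and for general i.i.d.\ priors. It is half the product of the Cram\'er--Lundberg exponent of the prior and the capacity of a noiseless search problem. A single agent attains it without knowing the prior, the noise law or the horizon. In the original environment the constant lies in $(1/8,1/4]$, while truncated Thompson sampling attains at most $1/9$ under any schedule. For finitely supported priors, the optimal growth is $\Theta(T\log T)$.
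\end{abstract}

\section{Introduction}

An agent that keeps improving in a rich environment must keep acquiring useful information. Xu, Zhu and Van Roy \cite{XZV} measure this information by the \emph{bit-equivalent}, the least mutual information between action and environment that is compatible with a given expected reward. They call an environment open-ended if some agent makes the time average $\Bbar_T$ of this quantity grow linearly. Their main theorem concerns the \emph{insatiable linear bandit}, where an action is a finite set of coordinates with independent $\cN(-1,1)$ values. It states that truncated Thompson sampling (TTS), under a suitable schedule, achieves $\Bbar_T=\Omega(T)$. They also prove that $\Bbar_T=O(T)$ for every agent.

These results leave the speed of learning largely undetermined. The coefficient of $T$ that their proofs give is below $10^{-6}$ in the lower bound and about $2.84$ in the upper bound. The analysis is specific to the Gaussian prior. The schedule is also tuned to that prior, and the authors ask for agents that need no such tuning.

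We determine the optimal rate by reducing the bandit to a search problem in which measurements are noiseless, may use arbitrary real weights, and forgo no reward. The reduction loses nothing to first order. The reason is that a Fourier design can answer many real-weighted queries with almost the same number of noisy binary actions, while every one of those actions exploits all the coordinates selected so far.

\paragraph{Contributions.}
\begin{enumerate}
\item For i.i.d.\ priors, we compute the bit-equivalent exactly and show that $\sup_\pi\Bbar_T(\pi)/T$ converges. We give a variational formula for the limit, which does not depend on the noise (Section~\ref{sec:rate}).
\item We construct one agent, with no inputs, that attains this limit in all these environments. As a consequence, we characterize which of them are open-ended (Section~\ref{sec:agent}).
\item We place the limit in $(1/8,1/4]$ for the original environment and prove that TTS is strictly suboptimal under every schedule. We also show that the $O(T)$ bound extends to densities with Gaussian tails, but becomes $\Theta(T\log T)$ for finitely supported priors (Section~\ref{sec:priors}).
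\end{enumerate}

\section{Problem Formulation}

Logarithms are natural and $x_+=\max\{x,0\}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the Euclidean norm. A set of coordinates is identified with its indicator vector.

Let $P$ be a law on $\R$ with finite variance, mean $-\mu<0$, and $P((0,\infty))>0$. The \emph{insatiable linear bandit with prior $P$} has parameter $\theta=(\theta_i)_{i\ge1}$ with $\theta_i\overset{\mathrm{iid}}\sim P$. At time $t\ge0$ the agent uses the history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$ and private randomness to choose a finite set $A_t\subset\mathbb N$. It receives
\[
R_{t+1}=\ip{\theta}{A_t}+W_{t+1}.
\]
The noise variables are i.i.d., independent of $\theta$, with mean zero and finite variance $\sigma^2$. We consider all agents whose rewards are integrable.

The \emph{original environment} of \cite{XZV} has $P=\cN(-1,1)$ and Gaussian noise with $\sigma>0$. Every agent allowed there has integrable rewards (Appendix~\ref{app:tts}).

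\begin{definition}[Bit-equivalent and open-endedness \cite{XZV}]
For $\rho\in\R$ and an agent $\pi$, set
\[
B_\rho=\inf\{\I(\theta;A):\E\ip{\theta}{A}\ge\rho\},
\qquad
\Bbar_T(\pi)=\frac1T\sum_{t=0}^{T-1}B_{\E_\pi[R_{t+1}]},
\]
where $A$ ranges over random actions jointly distributed with $\theta$. The environment is \emph{open-ended} if $\Bbar_T(\pi)=\Omega(T)$ for some $\pi$.
\end{definition}

\section{The Exact Rate of Open-Ended Learning}
\label{sec:rate}

The optimal rate has two factors: the information needed per unit of reward, and the reward that can be gained per measurement.

\subsection{The bit-equivalent is linear in reward}

The first factor is the Cram\'er--Lundberg exponent
\[
\lambda=\sup\{s\ge0:\E e^{s\theta_1}\le1\}.
\]
It is finite because $\P(\theta_1>0)>0$. Since $\E\theta_1<0$, it is positive exactly when $\E e^{s\theta_1}<\infty$ for some $s>0$.

\begin{theorem}[Exact bit-equivalent]
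\label{thm:bit}
For all $\rho\in\R$, $B_\rho=\lambda\rho_+$.
\end{theorem}

In the original environment $\lambda=2$, so the inequality $B_\rho\ge2\rho$ of \cite{XZV} is an equality for $\rho\ge0$. Proofs omitted from this section appear in Appendix~\ref{app:rate}.

\subsection{Search capacity limits every agent}

\begin{definition}[Search capacity]
A \emph{search procedure} of size $(m,n)$ adaptively chooses queries $q\in\R^m$ and observes each answer $\ip{\theta_{1:m}}{q}$ exactly. It stops after $\tau\in\{1,\dots,n\}$ queries and outputs $a\in[0,1]^m$. Its decisions are measurable and may be randomized. Its \emph{gain} is $\E\ip{\theta_{1:m}}{a}$, and its \emph{yield} is the gain divided by $\E\tau$. The \emph{search capacity} $\kappa=\kappa(P)$ is the supremum of the yields of all procedures of all sizes.
\end{definition}

Querying one coordinate and keeping it if it is positive shows that $\kappa\ge\E(\theta_1)_+>0$. The capacity may be infinite.

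\begin{lemma}
\label{lem:converse}
Every agent satisfies $\E R_1\le0$, and $\E R_{t+1}\le\kappa t$ for all $t\ge1$.
\end{lemma}
\begin{proof}
The first action is independent of $\theta$, so $\E R_1\le0$. For $t\ge1$, let $E_m$ be the event that $A_0,\dots,A_t\subseteq\{1,\dots,m\}$. A procedure of size $(m,t)$ can simulate the agent, generating the noise itself, and output $A_t$. If $E_m$ fails, it uses zero for all remaining queries and for its output. Hence $\E[\ip{\theta}{A_t}\mathbf 1_{E_m}]\le\kappa t$. Let $m\to\infty$ and apply dominated convergence.
\end{proof}

\subsection{Multiplexed search attains the capacity}
\label{sec:agent}

Compared with a search procedure, an agent has three handicaps: its queries are binary, its answers are noisy, and it must earn reward while it measures. The next lemma removes all three. For $j\ge1$, put
\[
N_j=2^{j^2},\qquad K_j=(2^j-1)^j,\qquad\text{so that}\quad K_j/N_j=(1-2^{-j})^j\to1.
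\]

\begin{lemma}[Multiplexing]
\label{lem:mux}
Consider $K_j$ disjoint blocks of $m$ coordinates, indexed by $\omega$, with values $\theta^\omega\in\R^m$ and queries $q^\omega\in[-1,1]^m$. Let $\tilde q^\omega$ be $q^\omega$ with each entry rounded to a nearest multiple of $2^{1-j}$. Let $G$ be a finite set disjoint from the blocks. There are $N_j$ actions, each consisting of $G$ and some coordinates of the blocks, from whose rewards one can compute
\[
\ip{\theta^\omega}{\tilde q^\omega}+\xi^\omega\qquad\text{for every }\omega.
\]
Here $\xi^\omega$ is a fixed linear combination of the $N_j$ noise variables, with variance $4\sigma^2/N_j$.
\end{lemma}
\begin{proof}
Index the actions by $x\in\Gamma=(\mathbb F_2^j)^j$ and the blocks by $\omega\in\Gamma^*=(\mathbb F_2^j\setminus\{0\})^j$. The characters $\chi_\omega(x)=\prod_{l=1}^j(-1)^{x_l\cdot\omega_l}$, $\omega\in\Gamma$, are orthogonal.

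Let $q\in[-1,1]$ be a multiple of $2^{1-j}$. Choose $2^{j-1}|q|$ points $z\in\{\pm1\}^j$ with $\prod_lz_l=\operatorname{sign}q$, and let $f_q$ be their indicator. In the multilinear expansion of $f_q$, the coefficient of $z_1\cdots z_j$ is $q/2$. Include coordinate $i$ of block $\omega$ in action $x$ exactly when
\[
f_{\tilde q_i^\omega}\big((-1)^{x_1\cdot\omega_1},\dots,(-1)^{x_j\cdot\omega_j}\big)=1.
\]
As a function of $x$, this indicator equals $\frac12\tilde q_i^\omega\chi_\omega(x)$ plus a combination of characters whose frequencies have a zero component. Those frequencies lie outside $\Gamma^*$. The set $G$ contributes only at frequency zero. Writing $R(x)$ and $W(x)$ for the reward and noise of action $x$, we obtain for every $\omega\in\Gamma^*$
\[
\frac2{N_j}\sum_{x\in\Gamma}\chi_\omega(x)R(x)
=\ip{\theta^\omega}{\tilde q^\omega}+\frac2{N_j}\sum_{x\in\Gamma}\chi_\omega(x)W(x).\qedhere
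\]
\end{proof}

Call a procedure \emph{simple} if it is deterministic, always makes $n$ queries, and computes its queries and output as polynomials of earlier answers with rational coefficients, clipped entrywise to $[-1,1]$ and $[0,1]$ respectively. There are countably many simple procedures. Fix a list $p_1,p_2,\dots$ of all of them, with repetitions, in which both size parameters of $p_i$ are at most $i$.

A \emph{level-$j$ batch} of a simple procedure of size $(m,n)$ runs $K_j$ copies of it on previously unused blocks. It answers their queries by $n$ applications of Lemma~\ref{lem:mux}, which takes $nN_j$ rounds. It then forms a set $D$, including each coordinate with probability equal to the corresponding output entry.

\paragraph{Multiplexed Search (MS)}
The agent $\MS$ maintains a set $G$, initially empty, that is part of every action. Stage $j=1,2,\dots$ has two phases.
\begin{enumerate}
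\item \emph{Test.} For each $i\le j$, run $j^6$ level-$j$ batches of $p_i$. After each batch, play $G\cup D$ and then $G$. Score the batch by the difference of these two rewards divided by its length, and discard $D$. Let $\hat p_j$ be a procedure with the highest average score.
\item \emph{Harvest.} Run level-$j$ batches of $\hat p_j$ for $L_j=j!\,N_{j+1}$ rounds, which is a whole number of batches. After each batch, add $D$ to $G$.
\end{enumerate}
This description does not involve the prior, the noise law or a horizon.

\begin{theorem}[Exact rate]
\label{thm:main}
Consider any insatiable linear bandit with $\lambda>0$. Every agent $\pi$ satisfies
\[
\Bbar_T(\pi)\le\frac{\lambda\kappa}{2}(T-1)\qquad\text{for all }T\ge2.
\]
The agent $\MS$ satisfies $\E_{\MS}[R_{t+1}]/t\to\kappa$, and
\[
\lim_{T\to\infty}\frac{\Bbar_T(\MS)}{T}
=\lim_{T\to\infty}\,\sup_\pi\frac{\Bbar_T(\pi)}{T}
=\frac{\lambda\kappa}{2}\in(0,\infty].
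\]
\end{theorem}

The supremum includes agents designed for the particular prior, noise law and horizon. If $\lambda=0$, Theorem~\ref{thm:bit} gives $\Bbar_T(\pi)=0$ for every agent. We therefore have a complete criterion.

\begin{corollary}
An insatiable linear bandit is open-ended if and only if $\E e^{s\theta_1}<\infty$ for some $s>0$. The agent $\MS$ achieves open-ended learning in every such environment.
\end{corollary}

\section{How the Rate Depends on the Prior}
\label{sec:priors}

We now evaluate the rate for several classes of priors, as summarized in Table~\ref{tab:rates}. In this section the noise is Gaussian with $\sigma>0$. Proofs are in Appendix~\ref{app:priors}.

\begin{table}[ht]
\centering
\caption{Optimal growth of the average bit-equivalent.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Prior & $\sup_\pi\Bbar_T(\pi)$ & Result\\
\midrule
No positive exponential moment & $0$ & Theorem~\ref{thm:bit}\\
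$\cN(-1,1)$ & $(\kappa+o(1))T$, with $1/8<\kappa\le1/4$ & Theorem~\ref{thm:gauss}\\
Density at most $Ce^{-x^2/C}$ & $(\lambda\kappa/2+o(1))T$, with $\kappa<\infty$ & Theorem~\ref{thm:density}\\
Sub-Gaussian & $\Omega(T)$ and $O(T\log T)$ & Theorems~\ref{thm:main} and \ref{thm:tlogt}\\
Finite support & $\Theta(T\log T)$ & Theorem~\ref{thm:tlogt}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gaussian priors}

\begin{theorem}[Gaussian constants]
\label{thm:gauss}
For $P=\cN(-\mu,1)$ we have $\lambda=2\mu$, and the optimal rate $\lambda\kappa/2=\mu\kappa$ satisfies
\[
\frac{1-\mu^2}{4}\le\mu\kappa\le\frac14.
\]
For $\mu=1$, moreover, $\kappa>1/8$.
\end{theorem}

Letting $\mu\downarrow0$ shows that $1/4$ is the exact supremum of the rate over these Gaussian priors.

\subsection{Truncated Thompson sampling is not optimal}

At time $t$, a TTS agent \cite{XZV} chooses a level $m_t=m_t(H_t)$, draws $\theta_{1:m_t}$ from the posterior, and plays the coordinates whose sampled values are positive. No choice of levels reaches the optimal rate.

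\begin{theorem}[TTS gap]
\label{thm:tts}
There is an absolute constant $C$ such that, in the original environment, every TTS agent satisfies
\[
\Bbar_T(\TTS)\le\frac T9+C\qquad\text{for all }T\ge1.
\]
The schedule may depend on the history, the noise level and the horizon.
\end{theorem}

\subsection{Discrete priors permit superlinear growth}

The $O(T)$ bound of \cite{XZV} uses the explicit Gaussian posterior. It persists under a pointwise bound on the density.

\begin{theorem}[Finite capacity]
\label{thm:density}
If $P$ has a density bounded by $Ce^{-x^2/C}$ for some $C>0$, then $\kappa<\infty$.
\end{theorem}

For a finitely supported prior, one query with generic real weights identifies any given finite set of coordinates, so $\kappa=\infty$. Theorem~\ref{thm:main} then gives superlinear growth. The next result determines its order. The upper bound places no restriction on the size of the actions.

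\begin{theorem}[Superlinear growth]
\label{thm:tlogt}
If $P$ is sub-Gaussian, then $\sup_\pi\Bbar_T(\pi)=O(T\log T)$. If $P$ has finite support, then some agent satisfies $\Bbar_T(\pi)=\Omega(T\log T)$.
\end{theorem}

\section{Discussion}

\subsection{Related work}

\paragraph{Open-ended learning.}
The definitions, the original environment and the $\Theta(T)$ rate are due to Xu, Zhu and Van Roy \cite{XZV}, and we know of no later sharpening. The lower bound in Theorem~\ref{thm:bit} adapts their Donsker--Varadhan argument for a logistic bandit. The upper bound in Theorem~\ref{thm:gauss} refines their bound on the energy of the posterior mean. The rare selections that attain equality in Theorem~\ref{thm:bit} parallel the signalling behind Verd\'u's capacity per unit cost \cite{Verdu}.

\paragraph{High-dimensional bandits.}
The analysis of TTS in \cite{XZV} rests on a regret bound of Zhu, Duchi and Van Roy \cite{ZDV}. Singhvi, Zou and Bhattacharjee \cite{SZB} find exact regret curves, and a leading-order loss for Thompson sampling, when the horizon is proportional to the dimension. Their agent chooses among a fixed number of random Gaussian arms, and all policies have the same leading posterior uncertainty. Here the agent designs its measurements, and the design affects the rate.

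\paragraph{Coin weighing and search.}
Packing many queries into subset sums goes back to Lindstr\"om \cite{Lind} and Cantor and Mills \cite{CM}. Bshouty \cite{Bsh} uses top Fourier coefficients of Boolean functions for this purpose, and Martinsson \cite{Mar} runs many integer-valued query games in parallel. Lemma~\ref{lem:mux} builds on these ideas. Since real-valued unknowns cannot be decoded and subtracted, it confines all interference to a vanishing fraction of the frequencies. The lower bound in Theorem~\ref{thm:tlogt} uses the random weighings of Erd\H os and R\'enyi \cite{ER}. The procedure showing $\kappa>1/8$ screens a sum and then refines it, as in the quickest search of Geng, Xu and Lai \cite{GXL}. The procedure for small $\mu$ is modeled on the random walk of Lovett and Meka \cite{LM}.

\paragraph{Anti-concentration.}
Marginal densities of product measures were bounded by Rudelson and Vershynin \cite{RV} and by Livshyts, Paouris and Pivovarov \cite{LPP}, the latter following Ball \cite{Ball}. We apply such a bound, and Esseen's smoothing method \cite{Ess}, to tilted priors along each adaptive transcript.

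\subsection{Conclusion and limitations}

In insatiable linear bandits, the optimal rate of open-ended learning is determined by the prior, and an agent can reach it without being told the prior.

Three limitations remain. First, our formula for the rate is variational. We have no closed form for $\kappa$ in the original environment, only the bounds $1/8<\kappa\le1/4$. Second, MS has very long stages and we prove no speed of convergence, so it is not a practical algorithm. Third, Theorems~\ref{thm:density} and~\ref{thm:tlogt} do not decide for every prior whether $\kappa$ is finite.

\appendix

\section{Proofs for Section~\ref{sec:rate}}
\label{app:rate}

\subsection{Proof of Theorem~\ref{thm:bit}}

For $\rho\le0$ the empty action gives $B_\rho=0$. Let $\rho>0$.

\emph{Lower bound.} We may assume $\lambda>0$. Fatou's lemma gives $\E e^{\lambda\theta_1}\le1$, so $\E e^{\lambda\ip{\theta}{a}}\le1$ for each fixed action $a$. Let $A'$ have the law of $A$ and be independent of $\theta$. By the Donsker--Varadhan inequality,
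\[
\I(\theta;A)\ge\lambda\E\ip{\theta}{A}-\log\E e^{\lambda\ip{\theta}{A'}}\ge\lambda\E\ip{\theta}{A}.
\]

\emph{Upper bound.} Fix $s>\lambda$ and choose $K$ with $Z=\E[e^{s\theta_1}\mathbf 1\{|\theta_1|\le K\}]>1$. The variables $f_i=e^{s\theta_i}\mathbf 1\{|\theta_i|\le K\}/Z$ are bounded and have mean one. With $r=\E[\theta_1f_1]$,
\[
0\le\E[f_1\log f_1]=sr-\log Z<sr.
\]
In particular $r>0$. For large $n$, put $\epsilon=\rho/(nr)$. Given $\theta$, include each $i\le n$ in $A$ independently with probability $\epsilon f_i$. Then $\E\ip{\theta}{A}=\rho$. By independence across coordinates and $\log x\le x-1$,
\[
\I(\theta;A)
=n\,\E\Big[\epsilon f_1\log f_1+(1-\epsilon f_1)\log\frac{1-\epsilon f_1}{1-\epsilon}\Big]
\le s\rho+\frac{n\epsilon^2\operatorname{Var}f_1}{1-\epsilon}.
\]
Let $n\to\infty$ and then $s\downarrow\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We show that simple procedures approach the capacity, that batches reproduce their yields, and that MS finds good ones. Write $\nu(p)$ for the yield of $p$, and let $c_P=(\E\theta_1^2)^{1/2}$.

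\begin{lemma}
\label{lem:simple}
$\kappa=\sup_i\nu(p_i)$.
\end{lemma}
\begin{proof}
Take a procedure of size $(m,n)$ with positive yield $\nu$, and fix $\epsilon>0$. Run $k$ independent copies on disjoint blocks with a total budget of $\lceil(1+\epsilon)k\E\tau\rceil$ queries. Spend any unused budget on zero queries, and output zero if the budget is insufficient. By the law of large numbers, the latter event has probability $o(1)$. By Cauchy--Schwarz, it changes the gain by at most $kmc_P\cdot o(1)$. The yield therefore tends to $\nu/(1+\epsilon)$ as $k\to\infty$. It thus suffices to approximate procedures with a fixed number of queries.

Take such a procedure, and again call its size $(m,n)$. Fix a value of its random seed for which the gain is at least the average. Rescale each query to lie in $[-1,1]^m$, which loses no information. The queries and the output are now measurable functions of earlier answers, with values in cubes.

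By the theorems of Lusin and Tietze, each of these functions agrees with a continuous function into the same cube, except on a set of probability at most $\epsilon$ under the law of its argument in the original procedure. Substitute the continuous functions. By induction over the queries, the transcript and output are unchanged outside an event of probability at most $(n+1)\epsilon$. The gain changes by at most $mc_P\sqrt{(n+1)\epsilon}$.

Finally, approximate the continuous functions, uniformly on compact sets, by clipped rational polynomials. For each value of $\theta_{1:m}$, the answers and the output converge. The gains converge by dominated convergence, with dominating variable $\sum_{i\le m}|\theta_i|$.
\end{proof}

For a level-$j$ batch of a simple procedure $p$ of size $(m,n)$, define
\[
\nu_j(p)=\frac{\E\ip{\theta}{D}}{nN_j}.
\]
A batch uses new coordinates and new noise, and $G$ cancels in Lemma~\ref{lem:mux}. Hence the conditional law of $\ip{\theta}{D}$ given the past depends only on $p$ and $j$.

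\begin{lemma}
\label{lem:batch}
For every simple procedure $p$, $\nu_j(p)\to\nu(p)$ as $j\to\infty$.
\end{lemma}
\begin{proof}
Choose an arbitrary copy at each level $j$, and couple the chosen copies so that their blocks have the same values $\theta_{1:m}$. The rounding errors are at most $2^{-j}$, and the $n$ noise terms tend to zero in probability. The functions defining $p$ are continuous, so the output converges in probability to the output under exact answers. By dominated convergence, the gain of the chosen copy tends to $n\nu(p)$. Since the choices were arbitrary, this convergence is uniform over copies. Sum over the $K_j$ copies and use $K_j/N_j\to1$. No independence between copies is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:bit},
\begin{equation}
\label{eq:Bbar}
\Bbar_T(\pi)=\frac\lambda T\sum_{t=0}^{T-1}(\E_\pi R_{t+1})_+.
\end{equation}
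The upper bound follows from Lemma~\ref{lem:converse}. All remaining claims follow once we show that $\liminf_t\E R_{t+1}/t\ge\kappa$ under MS.

\emph{The selected procedure.} In stage $j$, the scores of $p_i$ are i.i.d.\ with mean $\nu_j(p_i)$. A batch uses at most $jN_j$ coordinates and lasts at least $N_j\ge2$ rounds, so each score has $L^2$ norm at most $jc_P+\sigma$. The average of $j^6$ scores therefore has expected absolute error $O(j^{-2})$. The largest error among the $j$ candidates has expectation $O(1/j)$. Thus
\[
\bar\nu_j:=\E[\nu_j(\hat p_j)]\ge\max_{i\le j}\nu_j(p_i)-O(1/j).
\]
Lemmas~\ref{lem:simple} and~\ref{lem:batch} give $\liminf_j\bar\nu_j\ge\kappa$.

\emph{Time spent testing.} All phases have deterministic lengths. The test phase of stage $j$ lasts at most $j^7(jN_j+2)$ rounds. This is $o(L_{j-1})$, because $L_{j-1}=(j-1)!\,N_j$. Suppose time $t$ lies in stage $j$, and let $u\ge0$ be the number of harvest rounds of that stage before $t$. Then
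\begin{equation}
\label{eq:time}
\sum_{i<j}L_i+u=(1-o(1))t,\qquad jN_j=o(t).
\end{equation}

\emph{The reward.} Given $\hat p_i$, each harvest batch of stage $i$ increases $\ip{\theta}{G}$ in expectation by its length times $\nu_i(\hat p_i)$. In stage $j$ this increment has absolute value at most $jN_jc_P$. Allowing for one unfinished batch, at time $t$ we have
\[
\E\ip{\theta}{G}\ge\sum_{i<j}L_i\bar\nu_i+u\bar\nu_j-jN_jc_P.
\]
The set $A_t\setminus G$ lies among at most $jN_j$ coordinates that were allocated independently of their values. It contributes at least $-jN_jc_P$ in expectation. Hence
\[
\E R_{t+1}\ge\sum_{i<j}L_i\bar\nu_i+u\bar\nu_j-2jN_jc_P.
\]
Divide by $t$ and use \eqref{eq:time} and $\liminf_i\bar\nu_i\ge\kappa$. The argument also covers $\kappa=\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:priors}}
\label{app:priors}

Let $X_i=\theta_i+\mu$ be the centered coordinates. By Lemma~\ref{lem:simple}, an upper bound on $\kappa$ need only be proved for deterministic procedures that always make $n$ queries. We may put such a procedure in \emph{orthonormal form} as follows. Add unused coordinates so that $m>n$. Replace each query by its normalized component orthogonal to the earlier ones, or by a new orthogonal unit vector if that component vanishes. The resulting queries $v_1,\dots,v_n$ are orthonormal, and the centered answers $Z_l=\ip{X}{v_l}$ determine the original answers.

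\subsection{Proof of Theorem~\ref{thm:gauss}}

Since $\E e^{s\theta_1}=e^{-s\mu+s^2/2}$, we have $\lambda=2\mu$. For adaptively chosen orthonormal queries, Gaussian conditioning shows that each $Z_l$ is standard normal given the past. At a bounded stopping time $\tau$, the posterior mean of $X$ is $M=\sum_{l\le\tau}Z_lv_l$, and
\[
\E M=0,\qquad\E\|M\|^2=\E\sum_{l\le\tau}Z_l^2=\E\tau.
\]
The best output keeps the coordinates with $M_i>\mu$. Define
\[
\ell(y)=\frac{y^2}{4\mu}-(y-\mu)_+=\frac{\min\{y^2,(y-2\mu)^2\}}{4\mu}\ge0.
\]
The gain of the best output is
\begin{equation}
\label{eq:gain}
\E\sum_i(M_i-\mu)_+=\frac{\E\tau}{4\mu}-\E\sum_i\ell(M_i).
\end{equation}
This proves $\kappa\le1/(4\mu)$.

\subsubsection{The lower bound for general $\mu$}

We steer most posterior means toward the zeros of $\ell$. Fix $0<\epsilon\le\min\{\mu,1\}$, take $m$ large, and put $L=\lceil\sqrt m\rceil$. Call a coordinate \emph{live} if the current posterior mean of $X_i$ lies in $(-\epsilon,2\mu)$.

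After $j$ queries, stop if fewer than $j+L$ coordinates are live. Otherwise, the vectors supported on live coordinates and orthogonal to $v_1,\dots,v_j$ form a space $E$ of dimension at least $L$. Take the lexicographically first vertex of $E\cap[-1,1]^m$. It has at least $L$ entries equal to $\pm1$, so its normalization $v_{j+1}$ satisfies $\|v_{j+1}\|_\infty\le L^{-1/2}$. Query $v_{j+1}$. The procedure stops at a time $1\le\tau\le m$.

A coordinate that ceases to be live never moves again. It overshoots the interval by at most $\delta=L^{-1/2}\max_{l\le\tau}|Z_l|$, and $\E\delta^2=O(L^{-1}\log m)\to0$. At the end, each live coordinate has $\ell(M_i)\le\mu/4$, and every other coordinate has $\ell(M_i)\le(\epsilon+\delta)^2/(4\mu)$. By \eqref{eq:gain},
\begin{equation}
\label{eq:walk}
\kappa\ge\frac{1-\mu^2}{4\mu}-\frac{\mu L}{4\E\tau}-\frac{m\,\E(\epsilon+\delta)^2}{4\mu\,\E\tau}.
\end{equation}

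To bound $\E\tau$ from below, let $S=\{i:M_i>-\epsilon\}$. Then $|S|\le\tau+L+\|M\|^2/(4\mu^2)$. Also
\[
\sum_{i\le m}(M_i+\epsilon)\le\sum_{i\in S}(2+M_i^2)\le2|S|+\|M\|^2.
\]
Taking expectations gives $\epsilon m\le(3+1/(2\mu^2))\E\tau+2L$. Letting $m\to\infty$ in \eqref{eq:walk} now yields $\kappa\ge(1-\mu^2)/(4\mu)-O_\mu(\epsilon)$. Let $\epsilon\downarrow0$.

\subsubsection{The lower bound for $\mu=1$}

Use four coordinates, and let $U=(X_1+X_2)/\sqrt2$ and $U'=(X_3+X_4)/\sqrt2$. Query $U+U'$, and stop with output zero if it is not positive. Otherwise query $U$, which also reveals $U'$. For each pair whose value $U$ or $U'$ exceeds $1/2$, query one member, which reveals both, and keep the members with $\theta_i>0$.

On the event $U+U'>0$, the variable $U$ has sub-probability density $\phi(u)\Phi(u)$. We have
\begin{equation}
\label{eq:moments}
\int_a^\infty\phi(u)\Phi(u)\,du=\frac{1-\Phi(a)^2}{2},\qquad
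\int_a^\infty u\phi(u)\Phi(u)\,du=\phi(a)\Phi(a)+\frac{\Phi(-\sqrt2a)}{2\sqrt\pi}.
\end{equation}
Hence $\E\tau=5/2-\Phi(1/2)^2<2.022$.

Let $\psi(z)=\phi(z)-z\Phi(-z)$, which is $\E(Z-z)_+$ for standard normal $Z$. Given $U=u$, the law of $\theta_1$ is $\cN(u/\sqrt2-1,1/2)$. By symmetry among the four coordinates, the gain is
\[
2\sqrt2\int_{1/2}^\infty\psi(\sqrt2-u)\phi(u)\Phi(u)\,du.
\]
The function $\psi$ is convex, so we can apply Jensen's inequality on each of four intervals. The masses and conditional means $\bar u$ below come from \eqref{eq:moments}. All entries are rounded down.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Interval & $[0.5,1)$ & $[1,1.5)$ & $[1.5,2)$ & $[2,\infty)$\\
\midrule
Mass & 0.1148 & 0.0814 & 0.0420 & 0.0224\\
$\bar u$ & 0.742 & 1.228 & 1.716 & 2.375\\
$\psi(\sqrt2-\bar u)$ & 0.149 & 0.312 & 0.567 & 1.050\\
\bottomrule
\end{tabular}
\end{center}
The integral exceeds $0.0898$, so the gain exceeds $0.2539$. Thus $\kappa>0.2539/2.022>1/8$. \qed

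\subsection{Proof of Theorem~\ref{thm:tts}}
\label{app:tts}

Given $H_t$, the posterior is Gaussian with covariance $C_t=(I+\sigma^{-2}\sum_{l<t}A_lA_l^\top)^{-1}$. Let $x_i$ and $s_i\in(0,1]$ be the posterior mean and variance of $\theta_i$. As observed in \cite{XZV}, $I-C_t$ has rank at most $t$ and eigenvalues in $[0,1]$. Therefore
\begin{equation}
\label{eq:trace}
\sum_i(1-s_i)\le t,\qquad\E\sum_i(x_i+1)^2\le t.
\end{equation}
Since $\E[|\theta_i|\mid H_t]\le3+(x_i+1)^2$, we get $\E|\ip{\theta}{A_t}|\le3\E|A_t|+t$. So the condition $\E|A_t|<\infty$ imposed in \cite{XZV} makes the rewards of any agent integrable.

Put $z_i=x_i/\sqrt{s_i}$. TTS includes $i\le m_t$ with conditional probability $\Phi(z_i)$, independently of $\theta$ given $H_t$. Thus
\[
\E[R_{t+1}\mid H_t]=\sum_{i\le m_t}x_i\Phi(z_i).
\]
Let $\beta=0.0135$. Minimizing over $z^2$ shows that, for all $z$,
\[
\phi(z)+\beta z^2\ge2\beta\Big(1+\log\frac{\phi(0)}{2\beta}\Big)>0.099>\frac19-\beta.
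\]
Define $f(x)=x_++\beta x^2-1/9$. Using $\sqrt{s_i}\ge s_i$ and $\E[\theta_i^2\mid H_t]=s_i(1+z_i^2)$,
\begin{align*}
x_i\Phi(z_i)
&=\E[(\theta_i)_+\mid H_t]-\sqrt{s_i}\,\phi(z_i)\\
&\le\E[(\theta_i)_+\mid H_t]-s_i\big(\tfrac19-\beta-\beta z_i^2\big)\\
&=\E[f(\theta_i)\mid H_t]+\tfrac19(1-s_i).
\end{align*}
Sum over $i\le m_t$ and apply \eqref{eq:trace}. Since $m_t$ is determined by $H_t$,
\[
\E R_{t+1}\le\frac t9+\E\sup_{m\ge0}\sum_{i\le m}f(\theta_i).
\]
Now $\E f(\theta_1)=\psi(1)+2\beta-1/9<0$, because $\psi(1)<0.0834$. Kingman's inequality \cite{King} states that a random walk with i.i.d.\ increments of mean $-d<0$ and variance $v$ has expected supremum at most $v/(2d)$. The last term above is therefore a finite absolute constant. Equation~\eqref{eq:Bbar} with $\lambda=2$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:density}}

Let $p$ be the density of $X_1$. The hypothesis and $\E X_1=0$ give a constant $b>0$ such that, for all $w\in\R$,
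\begin{equation}
\label{eq:tilt}
\int e^{wx}p(x)\,dx\le e^{bw^2},\qquad\sup_xe^{wx}p(x)\le e^{b+bw^2}.
\end{equation}
The next lemma is a version of \cite[Theorem 1.1]{LPP}. We include a proof because we need the bound on every affine subspace, rather than on almost every one.

\begin{lemma}
\label{lem:slice}
For every affine subspace $F\subset\R^m$ of codimension $n<m$ and every $w\in\R^m$,
\[
\int_Fe^{\ip wx}\prod_ip(x_i)\,dx\le e^{(b+1/2)n+b\|w\|^2}.
\]
\end{lemma}
\begin{proof}
We use Ball's form of the Brascamp--Lieb inequality \cite{Ball}. If unit vectors $u_i$ in a Euclidean space $E$ and numbers $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I_E$, then for integrable $g_i\ge0$,
\[
\int_E\prod_ig_i(\ip{u_i}{x})^{c_i}dx\le\prod_i\Big(\int_\R g_i\Big)^{c_i}.
\]
Write $F=x^0+E$, and write the projection of the $i$th basis vector on $E$ as $\sqrt{c_i}\,u_i$. Then $\sum_ic_iu_iu_i^\top=I_E$, $c_i\in[0,1]$, and $\sum_i(1-c_i)=n$. Put $f_i(x)=e^{w_ix}p(x)$. For $c_i>0$, let $g_i(r)=f_i(x_i^0+\sqrt{c_i}\,r)^{1/c_i}$. By \eqref{eq:tilt} and $-c\log c\le1-c$,
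\[
\Big(\int g_i\Big)^{c_i}
\le c_i^{-c_i/2}(\sup f_i)^{1-c_i}\Big(\int f_i\Big)^{c_i}
\le e^{(b+1/2)(1-c_i)+bw_i^2}.
\]
If $c_i=0$, the factor $f_i(x_i)$ is constant on $F$ and obeys the same final bound. Multiply over $i$.
\end{proof}

Consider a procedure in orthonormal form. A transcript $z\in\R^n$ determines the output $a=a(z)$ and the matrix $V=V(z)$ with rows $v_1,\dots,v_n$. The values of $X$ that produce $z$ form the affine space $F_z=\{x:Vx=z\}$. Row $v_l$ depends only on $z_1,\dots,z_{l-1}$ and is a unit vector orthogonal to the earlier rows. Applying Fubini's theorem once per query therefore gives
\[
\E e^{s\ip{\theta}{a}}
=\int_{\R^n}e^{-s\mu\|a\|_1}\int_{F_z}e^{s\ip ax}\prod_ip(x_i)\,dx\,dz.
\]
Take $s=\mu/(2b)$ and $w=sa+V^\top z/(4b)$. On $F_z$ we have $s\ip ax=\ip wx-\|z\|^2/(4b)$. Since $\|a\|^2\le\|a\|_1$, we also have $b\|w\|^2\le s\mu\|a\|_1+\|z\|^2/(8b)$. By Lemma~\ref{lem:slice},
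\[
\E e^{s\ip{\theta}{a}}\le e^{(b+1/2)n}\int_{\R^n}e^{-\|z\|^2/(8b)}dz=\big(8\pi b\,e^{2b+1}\big)^{n/2}.
\]
Jensen's inequality yields $\kappa\le(b/\mu)\big(2b+1+\log(8\pi b)\big)<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:tlogt}}

\subsubsection{Upper bound for sub-Gaussian priors}

Choose $b>0$ with $\E e^{wX_1}\le e^{bw^2}$ for all $w$. For $w\in\R^m$, let $\P_w$ and $\E_w$ refer to the product law obtained by tilting the law of $X_{1:m}$ by $e^{\ip wX}$. Let $\phi_\sigma$ be the density of $\cN(0,\sigma^2I_t)$. The following lemma takes the place of Lemma~\ref{lem:slice}.

\begin{lemma}
\label{lem:smallball}
There is a constant $C=C(P,\sigma)$ such that, for all $t,m\ge1$, $Q\in\{0,1\}^{t\times m}$ and $w\in\R^m$,
\[
\sup_{u\in\R^t}\E_w\phi_\sigma(u-QX)\le(Ct)^t\,e^{\|w\|^2/2}\det(tI+QQ^\top)^{-1/2}.
\]
\end{lemma}
\begin{proof}
The one-dimensional tilted laws with parameter in $[-1,1]$ have variances bounded away from zero and bounded third absolute moments. By Taylor expansion, there are $c,r_0\in(0,1]$ such that their characteristic functions have modulus at most $e^{-cr^2}$ for $|r|\le r_0$.

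Put $\delta=r_0/t$ and $J=\{i:|w_i|\le1\}$, and let $Q_J$ consist of the columns of $Q$ indexed by $J$. The function
\[
k(x)=\prod_{l=1}^t\Big(\frac{\sin(\delta x_l/2)}{\delta x_l/2}\Big)^2
\]
is nonnegative, and at least $2^{-t}$ on $[0,1]^t$. It is the characteristic function of a density supported on $[-\delta,\delta]^t$ and bounded by $\delta^{-t}$. For $\xi$ in that cube, $\|Q^\top\xi\|_\infty\le r_0$ and $t\|\xi\|^2\le1$. Hence, for every $u$,
\begin{align*}
\P_w(QX\in u+[0,1]^t)
&\le2^t\,\E_wk(QX-u)
\le(2/\delta)^t\int_{[-\delta,\delta]^t}e^{-c\|Q_J^\top\xi\|^2}d\xi\\
&\le e\,(2/\delta)^t\int_{\R^t}e^{-c\,\xi^\top(tI+Q_JQ_J^\top)\xi}d\xi\\
&=e\,(2/\delta)^t(\pi/c)^{t/2}\det(tI+Q_JQ_J^\top)^{-1/2}.
\end{align*}
At most $\|w\|^2$ columns lie outside $J$. Each has squared norm at most $t$, so restoring it multiplies the determinant by at most $2$. Finally, the suprema of $\phi_\sigma$ over the cells of the unit lattice sum to $C_\sigma^t$ for a finite constant $C_\sigma$. Combining these bounds proves the lemma.
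\end{proof}

Fix $t\ge1$ and condition on the agent's private randomness. Define $Z_l=R_l+\mu|A_{l-1}|$ for $l\le t$. A transcript $z\in\R^t$ determines the action $a=A_t$ and the matrix $Q=Q(z)$ with rows $A_0,\dots,A_{t-1}$. These involve finitely many coordinates, and row $l$ depends only on $z_1,\dots,z_{l-1}$. Given $X$, the transcript has density $\phi_\sigma(z-Q(z)X)$. Thus
\begin{equation}
\label{eq:mgf}
\E e^{s\ip{\theta}{A_t}}
=\int_{\R^t}e^{-s\mu|a|}\,\E\big[e^{s\ip aX}\phi_\sigma(z-QX)\big]dz,
\end{equation}
where the inner expectation is under the prior, with $z$ fixed. Set
\[
\Sigma=tI+QQ^\top,\quad d=b+\tfrac12+\sigma^2,\quad s=\frac{\mu}{2d},\quad
\zeta=\frac{\Sigma^{-1}z}{4d},\quad w=sa+Q^\top\zeta.
\]
Completing the square gives
\[
e^{s\ip aX}\phi_\sigma(z-QX)
=e^{-\ip\zeta z+\sigma^2\|\zeta\|^2/2}\,e^{\ip wX}\phi_\sigma(z-\sigma^2\zeta-QX).
\]
By Lemma~\ref{lem:smallball} and $\E e^{\ip wX}\le e^{b\|w\|^2}$, the expectation of this expression is at most $(Ct)^t(\det\Sigma)^{-1/2}e^{h}$, where
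\begin{align*}
h&=-\ip\zeta z+\tfrac12\sigma^2\|\zeta\|^2+(b+\tfrac12)\|w\|^2\\
&\le-\ip\zeta z+2d\,\zeta^\top\Sigma\zeta+2ds^2|a|
=-\frac{z^\top\Sigma^{-1}z}{8d}+s\mu|a|.
\end{align*}
So the integrand in \eqref{eq:mgf} is at most $(Ct)^t(8\pi d)^{t/2}g(z)$, where $g(z)$ is the density of $\cN(0,4d\,\Sigma(z))$ evaluated at $z$.

Although $\Sigma$ depends on $z$, the function $g$ integrates to one. To see this, factor it into successive conditional Gaussian densities. The mean and variance of the $l$th factor are determined by $z_1,\dots,z_{l-1}$ and the leading $l\times l$ block of $\Sigma$. That block also depends only on $z_1,\dots,z_{l-1}$. We can therefore integrate out $z_t,\dots,z_1$ in turn.

It follows that $\E e^{s\ip{\theta}{A_t}}\le(C't)^t$, with $C'$ depending only on $P$ and $\sigma$. Average over the private randomness and apply Jensen's inequality to get $\E R_{t+1}\le s^{-1}t\log(C't)$. Equation~\eqref{eq:Bbar} gives the upper bound.

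\subsubsection{Lower bound for finitely supported priors}

Let $\mathcal S$ be the support of $P$, and let $\Delta$ be the least distance between two of its points. The agent maintains a set $G$, initially empty. Epoch $k\ge1$ lasts $2k$ rounds and uses a new block of
\[
m_k=\Big\lfloor\frac{k\log k}{8\log|\mathcal S|}\Big\rfloor
\]
coordinates, whose values we denote by $\vartheta$. For $l=1,\dots,k$, the agent draws a uniformly random subset $S_l$ of the block and plays $G\cup S_l$ and then $G$. The difference $Y_l$ of the two rewards is $\ip{\vartheta}{S_l}$ plus $\cN(0,2\sigma^2)$ noise. At the end of the epoch, the agent finds $\hat\vartheta\in\mathcal S^{m_k}$ minimizing $\max_l|Y_l-\ip{\hat\vartheta}{S_l}|$. It adds the coordinates with $\hat\vartheta_i>0$ to $G$.

With probability $1-o(1)$, all $k$ noise terms are at most $k^{1/4}$ in absolute value. On that event,
\begin{equation}
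\label{eq:consistent}
|\ip{\hat\vartheta-\vartheta}{S_l}|\le2k^{1/4}\qquad\text{for all }l\le k.
\end{equation}
We use the Littlewood--Offord inequality of Erd\H os \cite{Erd}: a uniformly random subset sum of $k$ reals, each of absolute value at least $\Delta$, lies in a given open interval of length $\Delta$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Fix $\vartheta$ and a candidate that differs from it in at least $k$ places. Conditioning on the subsets outside $k$ of those places shows that the candidate satisfies \eqref{eq:consistent} with probability at most $(Ck^{-1/4})^k$, where $C$ depends only on $\Delta$. There are at most $|\mathcal S|^{m_k}\le k^{k/8}$ candidates. By a union bound, $\hat\vartheta$ has fewer than $k$ errors with probability $1-o(1)$.

Since $P$ has bounded support and $k=o(m_k)$, epoch $k$ increases $\E\ip{\theta}{G}$ by $(\E(\theta_1)_++o(1))m_k$. During epoch $k$ we thus have $\E\ip{\theta}{G}=\Omega(k^2\log k)$, while the random subset lowers the expected reward by at most $\mu m_k=O(k\log k)$. Times in epoch $k$ satisfy $t\sim k^2$, so $\E R_{t+1}=\Omega(t\log t)$. As $\lambda>0$, equation~\eqref{eq:Bbar} gives $\Bbar_T=\Omega(T\log T)$. \qed

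\end{document}
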